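\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rs}{\rho^{*}}
\newcommand{\sep}{\,|\,}

\title{The Threshold Injection Rate for Deterministic Broadcasting\\ in Ad Hoc Multiple Access Channels with Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic broadcasting in ad hoc multiple access channels with collision detection, against leaky-bucket adversaries that activate at most one station per round.
Anantharamu and Chlebus, who introduced this model, showed that bounded packet latency is attainable for injection rate $\frac12$ and is not attainable for rate $\frac34$.
We prove that the threshold in their model is
\[
\rs=\frac{17-5\sqrt2+\sqrt{99-50\sqrt2}}{30}=0.50825\ldots
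\]
One full-sensing algorithm with control bits has bounded packet latency for every rate below $\rs$ and every burstiness.
For every rate above $\rs$ and sufficiently large burstiness, no algorithm is stable.
This impossibility uses the stipulation of the model that a station's state transitions do not depend on how many packets it holds.
For stations that may act on this number, we prove the impossibility for rates above~$\frac47$, again for sufficiently large burstiness.
\end{abstract}

\section{Introduction}

A multiple access channel is a medium shared by many stations, on which a message gets through only when it is transmitted alone.
Silent rounds and collisions carry no packets.
The traffic that a broadcast algorithm can sustain is therefore determined by how many such rounds it spends on finding the stations that have something to send.

Anantharamu and Chlebus~\cite{AC} proposed \emph{ad hoc} channels as a setting for deterministic broadcasting without a fixed population.
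Stations are anonymous, their supply is unbounded, and an adversary brings them into play by injecting packets.
Two stations activated simultaneously may be impossible to tell apart, so the adversary is allowed to activate at most one station per round.

The central question about this model is which injection rates can be handled with bounded packet latency for arbitrary burstiness.
It was shown in~\cite{AC} that rate $\frac12$ can be handled and that rate $\frac34$ cannot, even with collision detection.
The rates in between were left open.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & bounded latency & impossible\\
\hline\hline
Anantharamu and Chlebus~\cite{AC} & $\rho\le\frac12$ & $\rho\ge\frac34$\\
\hline
this paper, the same model & $\rho<\rs$ & $\rho>\rs$\\
\hline
this paper, queue-aware algorithms & $\rho<\rs$ & $\rho>\frac47$\\
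\hline
\end{tabular}
\caption{Injection rates for channels with collision detection and $1$-activating adversaries.
The new impossibility results require sufficiently large burstiness, and they exclude stability as well as bounded latency.}
\label{tab:results}
\end{table}

\paragraph{Our results.}
We determine the threshold rate for channels with collision detection.
It is the number $\rs=0.50825\ldots$ displayed in the abstract.
Table~\ref{tab:results} summarizes the results, and the terms used here are defined in Section~\ref{sec:prelim}.

If $\rho>\rs$ and $b\ge 2\lceil 10^6(\rho-\rs)^{-3}\rceil$, then a $1$-activating adversary of type $(\rho,b)$ can force a backlog proportional to the elapsed time against every deterministic algorithm in the model of~\cite{AC} (Theorem~\ref{thm:lower}).
Conversely, we give an adaptive full-sensing algorithm whose packet latency is $O(b^2/(\rs-\rho)^2)$ for all $\rho<\rs$ and all $b$ (Theorem~\ref{thm:upper}).
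Its code depends on neither $\rho$ nor~$b$.
In particular, some rates greater than $\frac12$ can be handled, which answers a question asked in~\cite{AC}.

In the model of~\cite{AC}, the queue of a station is not a part of its state.
We also consider the larger class of queue-aware algorithms, in which stations may act on the sizes of their queues.
None of them is stable for a rate above $\frac47$ when the burstiness is sufficiently large (Theorem~\ref{thm:aware}).

The rate $\rs$ itself is not covered by our results.
Neither is impossibility for small burstiness, whereas the bound $\frac34$ of~\cite{AC} is stated for burstiness as small as~$2$.

\paragraph{Related work.}
Adversarial queuing originates with Borodin et al.~\cite{Borodin} and Andrews et al.~\cite{Andrews}.
Bender et al.~\cite{Bender} applied it to randomized algorithms on multiple access channels, and Chlebus et al.~\cite{CKR12} to deterministic ones.
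With a fixed set of named stations, stability is possible for rate~$1$~\cite{CKR09} and bounded latency for every smaller rate~\cite{ACKR}.
Aldawsari et al.~\cite{ACK} studied the ad hoc algorithms of~\cite{AC} on a fixed set of stations.
For the ad hoc model, that paper and the survey~\cite{Survey} report the bounds $\frac12$ and~$\frac34$, and we know of no published improvement of either.

Searching for packets by their arrival times goes back to the splitting algorithms for stochastic traffic, and so does returning unresolved arrivals for later processing; see Gallager~\cite{Gallager}.
Wolf~\cite{Wolf} surveys the connection with group testing.
Molle~\cite{Molle} bounded the throughput for Bernoulli arrivals by giving the algorithm extra information, which keeps its knowledge simple.
Our adversary uses this device too.
Greenberg and Winograd~\cite{GW} gave a worst-case lower bound for static conflict resolution.
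In worst-case group testing, the density at which pooling ceases to help was studied by Hu et al.~\cite{HHW}.

From~\cite{AC} we take the naming of stations by activation rounds, the ``over'' bit, and the idea of postponing the decision which stations exist.
Our algorithm works in phases similar to the old-go-first phases of~\cite{ACKR}.
Our adversary enforces its injection rate by a quadratic potential, in the manner of Blackwell's approachability argument~\cite{Blackwell}.

\section{Technical preliminaries}
\label{sec:prelim}

We follow the model of~\cite{AC}.
The channel operates in synchronous rounds and has collision detection.
In each round, all stations receive the same feedback: \emph{silence} if nobody transmits, the message if exactly one station transmits, and \emph{collision} otherwise.
In the second case the message and its sender are \emph{heard}.
In the other two cases the round is \emph{void}.
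A message contains at most one packet, and it may contain control bits.

\paragraph{Stations and adversaries.}
There are unboundedly many anonymous stations, which start in the same state and without packets.
A station without packets is \emph{activated} when packets are injected into it, and it can transmit them from the next round on.
A station that has emptied its queue is treated as a new one if it is activated again.

An adversary of \emph{type} $(\rho,b)$, where $0<\rho\le1$ and $b$ is a positive integer, injects at most $\rho t+b$ packets in any $t$ consecutive rounds.
Its \emph{injection rate} is $\rho$ and its \emph{burstiness} is $\lfloor\rho+b\rfloor$.
All adversaries in this paper are \emph{$1$-activating}, which means that they activate at most one station per round.

A round regarded as a possible time of activation is called an \emph{item}.
An item is \emph{activated} if a station is activated in that round, and it is \emph{vacant} otherwise.
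We identify an activated item with its station.

\paragraph{Algorithms.}
Algorithms are deterministic and distributed.
They may be \emph{full sensing}, so that all stations follow the feedback from the first round, and \emph{adaptive}, so that messages carry control bits.

According to~\cite[Section~2]{AC}, the next state of a station is determined by its current state, the feedback, and whether any packets were injected into it.
The queue is not a part of the state.
We use only the following consequence, which is also implicit in the notion of a tried round in~\cite{AC}.
\begin{quote}
(O) Suppose that a station receives packets only when it is activated.
As long as it has not been heard, whether it transmits does not depend on how many packets it received.
\end{quote}
Property~(O) does not restrict the contents of messages, which may report the size of the queue.
An algorithm whose actions may depend on the size of the queue at all times is called \emph{queue aware}.

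An algorithm is \emph{stable} against an adversary if there is a common bound on the number of pending packets in all executions.
Its \emph{packet latency} is the supremum of the times that packets wait until they are heard.
Bounded packet latency implies stability.

\paragraph{Constants.}
Let $\sigma=2-\sqrt2$.
The number $\rs$ is the larger root of $(5x-2)(3x-\sigma)=x$.
Define
\[
\lambda=1-\rs,\qquad p=(2+\sqrt2)\rs-1,\qquad q=6\rs-1-2\sigma,\qquad \tau=5\rs-2 .
\]
To six decimal places,
\begin{gather*}
\rs=0.508257,\qquad \lambda=0.491743,\qquad p=0.735297,\\
q=0.877968,\qquad \sigma=0.585786,\qquad \tau=0.541284 .
\end{gather*}
The definitions give
\begin{equation}\label{eq:first}
\sigma(1+p)=\tau(1+q)=2\rs .
\end{equation}
Hence $\tau q=2-3\rs$, $\sigma(\lambda+p)=\sqrt2\,\rs$ and $\sigma p=2\rs-\sigma$, and so
\begin{equation}\label{eq:second}
3\lambda=1+\tau q,\qquad p+2\lambda=1+\sigma(\lambda+p),\qquad q+2\lambda=1+2\sigma p .
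\end{equation}

\section{Limitations on injection rates}
\label{sec:lower}

We fix an algorithm with property~(O) and construct an execution of $H$ rounds, in which packets are injected only at activations.
The adversary postpones its decisions about which items are activated.
It forces about $\lambda$ void rounds per decided item, while activating not much more than a fraction $\rs$ of the items in any long interval.
It then spends the rest of its allowance of packets on a few stations.

\paragraph{Positions.}
A \emph{position} describes each of the items $1,\ldots,H$ in one of four ways.
The item may be activated, with a specified number of packets (type~$A$), or vacant (type~$V$).
Such items are \emph{decided}.
An undecided item is either \emph{free} (type~$U$) or belongs to a \emph{cluster}.
Clusters are disjoint, and each has one of the types in Table~\ref{tab:types}.

The type of a cluster specifies its size, its \emph{demand}, the \emph{budget} of each of its items, and the \emph{value} of the whole cluster.
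The value of a position is the sum of the values of its clusters and its other items.
Informally, a budget is the probability with which the adversary can afford to activate the item, and a value is a number of void rounds that the adversary can still force.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|c||c|c|c|c|c||c|c|c|c|}
\hline
type & $A$&$V$&$U$&$P$&$R_3$&$R_4$&$R_5$&$R_6$&$T$&$Q_3$&$Q_4$&$Q_5$\\
\hline\hline
size &1&1&1&2&3&4&5&6&3&3&4&5\\
\hline
demand &--&--&--&1&1&1&1&1&2&2&2&2\\
\hline
budget &1&0&$\rs$&$\frac{1+p}2$&.64&.566&.536&.522&$\frac{1+q}2$&$\frac23$&.672&.608\\
\hline
value &0&0&$\lambda$&$p$&1.21&1.64&2.08&2.532&$q$&$\frac13$&1.29&1.805\\
\hline
\end{tabular}
\caption{Types of items and clusters. The decimal entries are exact.}
\label{tab:types}
\end{table}

A \emph{completion} of a position decides all items so that each cluster contains at least as many activated items as its demand.
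It gives each newly activated item an arbitrary positive number of packets.
A \emph{refinement} of a position is a position all of whose completions are completions of the original one.

A position is \emph{valid for round $r$} if all its completions produce the same feedback before round $r$, and in none of them is an undecided item heard before round~$r$.
Refinements preserve validity.
By~(O), a valid position determines which undecided items earlier than $r$ would transmit in round $r$ if activated.
We call these items \emph{tested}.
It also determines which other stations transmit, and we call them \emph{fixed transmitters}.
(The stations not yet activated share one state, so if they transmit then there is a collision.)

Let $g$ be the minimum, over all completions, of the number of transmitters in round~$r$.
The round is \emph{settled} if $g\ge2$ or no item is tested.
In that case the position is valid for round $r+1$.

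\paragraph{Moves and lotteries.}
A \emph{move} is a refinement that affects at most twelve items and gives one packet to each item it activates.
Let every item $i$ have a \emph{price} $y_i\ge0$.
The \emph{cost} of a move is
\[
(\text{decrease of the value})+\sum_i y_i\cdot(\text{increase of the budget of } i),
\]
where both changes are signed.
Costs of moves on disjoint sets of items add up.
A move is \emph{good} if
\begin{enumerate}
\item[(a)] it costs at most $1$ and forces a silence or forces a collision in the current round, or
\item[(b)] it costs at most $0$ and decides an item or increases $g$.
\end{enumerate}
Our first goal is to show that an unsettled round has a good move for all prices.

We find such moves by averaging.
A \emph{lottery} is a probability distribution on moves, called its \emph{outcomes}, under which the expected budget of each item is at most its current budget.
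Its \emph{loss} is the expected decrease of the value.
Prices are nonnegative, so
\begin{equation}\label{eq:average}
\text{the expected cost of a lottery is at most its loss.}
\end{equation}

Consider a cluster with $j$ chosen items.
We write $X\sep Y$ for the outcome that arranges the chosen items as $X$ and the other items as $Y$, with roles assigned uniformly at random on each side.
For example, $P\sep AV$ makes a cluster of type $P$ out of the two chosen items, activates one of the other two, and makes the last one vacant.
An outcome has \emph{class} $0$ if all chosen items become vacant.
It has class $1$ or $2$ if $X$ guarantees that number of activated items.
We write $s_0,s_1,s_2$ for the probabilities of the three classes.

In numerical checks we round against the adversary.
For the types $U$, $P$, $T$ in outcomes we use the budgets $.509$, $.868$, $.939$ and the values $.491$, $.735$, $.877$, respectively.

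\begin{table}[tp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|l|l|c|c|c|c|}
\hline
type & $j$ & probabilities and outcomes & in & out & loss & limit\\
\hline\hline
$P$ & $2^*$ & $p\ AA$;\quad $(1-p)\ AV$ & $\frac{1+p}2$ & & $p$ & $p$\\
\hline
$T$ & $2^*$ & $q\ AA\sep V$;\quad $(1-q)\ AV\sep A$ & $\frac{1+q}2$ & $1-q$ & $q$ & $q$\\
\hline
$R_3$ & $1$ & $.64\ A\sep UU$;\quad $.36\ V\sep P$ &.640&.639&.317&.32\\
 & $2$ & $.244\ AA\sep U$;\quad $.039\ AA\sep V$;\quad $.41\ P\sep U$;\quad $.307\ VV\sep A$ &.639&.640&.588&.59\\
 & $3^*$ & $.92\ Q_3$;\quad $.08\ AVV$ &.640& &.904&.92\\
\hline
$R_4$ & $1$ & $.566\ A\sep U^3$;\quad $.434\ V\sep R_3$ &.566&.566&.282&.283\\
 & $3$ & $.65\ Q_3\sep U$;\quad $.16\ R_3\sep U$;\quad $.04\ R_3\sep V$;\quad $.15\ V^3\sep A$ &.562&.563&.784&.8\\
 & $4^*$ & $.74\ Q_4$;\quad $.26\ AV^3$ &.563& &.686&.74\\
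\hline
$R_5$ & $1$ & $.536\ A\sep U^4$;\quad $.464\ V\sep R_4$ &.536&.536&.267&.268\\
 & $2$ & $.61\ P\sep U^3$;\quad $.31\ VV\sep R_3$;\quad $.08\ VV\sep AVV$ &.530&.536&.359&.39\\
 & $3$ & $.56\ Q_3\sep UU$;\quad $.25\ R_3\sep UU$;\quad $.07\ V^3\sep P$;\quad $.12\ V^3\sep AV$ &.534&.534&.744&.7475\\
 & $4^*$ & $.707\ Q_4\sep U$;\quad $.243\ AV^3\sep U$;\quad $.05\ V^4\sep A$ &.536&.534&.702&.707\\
\hline
$R_6$ & $1$ & $.522\ A\sep U^5$;\quad $.478\ V\sep R_5$ &.522&.522&.257&.261\\
 & $2$ & $.6\ P\sep U^4$;\quad $.36\ VV\sep R_4$;\quad $.04\ VV\sep AV^3$ &.521&.520&.323&.4\\
 & $3$ & $.81\ R_3\sep U^3$;\quad $.15\ V^3\sep R_3$;\quad $.04\ V^3\sep AVV$ &.519&.522&.178&.19\\
 & $4^*$ & $.776\ Q_4\sep UU$;\quad $.224\ V^4\sep AV$ &.522&.507&.769&.776\\
\hline
$Q_3$ & $1$ & $\frac23\ A\sep AV$;\quad $\frac13\ V\sep AA$ &$\frac23$&$\frac23$&$\frac13$&$\frac13$\\
 & $2^*$ & $\frac13\ AA\sep V$;\quad $\frac23\ AV\sep A$ &$\frac23$&$\frac23$&$\frac13$&$\frac13$\\
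\hline
$Q_4$ & $1$ & $.67\ A\sep R_3$;\quad $.25\ V\sep Q_3$;\quad $.08\ V\sep T$ &.670&.671&.326&.33\\
 & $2^*$ & $.672\ AA\sep UU$;\quad $.328\ VV\sep AA$ &.672&.671&.631&.672\\
\hline
$Q_5$ & $1$ & $.608\ A\sep R_4$;\quad $.392\ V\sep Q_4$ &.608&.608&.303&.304\\
 & $2$ & $.13\ AA\sep U^3$;\quad $.085\ AA\sep UUV$;\quad $.45\ P\sep R_3$;\quad $.335\ VV\sep Q_3$ &.606&.607&.544&.55\\
 & $3^*$ & $.9\ Q_3\sep UU$;\quad $.1\ V^3\sep AA$ &.600&.559&.622&.9\\
\hline
\end{tabular}
\caption{Lotteries on a cluster with $j$ chosen items. An exponent denotes repetition.
The columns ``in'' and ``out'' bound from above the expected budget of a chosen item and of any other item.
The column ``loss'' bounds the loss from above, and ``limit'' is the bound required by Lemma~\ref{lem:clusters}.}
\label{tab:lotteries}
\end{table}

\begin{lemma}\label{lem:clusters}
Every row of Table~\ref{tab:lotteries} is a lottery.
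Its loss is at most
\begin{itemize}
\item $s_2$, if the row is starred;
\item $\min\{s_0,\frac12 s_1\}$, if $j=1$;
\item $s_2+\min\{s_0,\frac34 s_1\}$, in the other rows.
\end{itemize}
In a starred row, every outcome of class $0$ or $1$ decides an item.
In an unstarred row, $s_0,s_1>0$.
\end{lemma}

\begin{proof}
Each outcome guarantees the demand of the original cluster, so it is a refinement.
The last four columns are computed from Table~\ref{tab:types}.
In every row, ``in'' and ``out'' are at most the budget of the type, and the loss is at most the limit.
For example, take $R_3$ and $j=2$.
The expected budgets are at most $.283+.41\cdot.868<.64$ and $.654\cdot.509+.307<.64$.
The loss is at most $1.21-.41\cdot.735-.654\cdot.491<.588$, and the limit is $.283+\min\{.307,.3075\}=.59$.
\end{proof}

Next we consider free items.
Let $X_1,\ldots,X_6$ denote the types $A,P,R_3,R_4,R_5,R_6$, in this order.

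\begin{lemma}\label{lem:free}
\leavevmode
\begin{enumerate}
\item[(i)] Given $f$ free items, where $1\le f\le6$, let $e_1$ be the cost of arranging them as $X_f$ and let $e_0$ be the cost of making them vacant.
If $e_0\ge0$ then $e_1+w_fe_0\le r_f$, where
\[
\begin{array}{c|cccccc}
f&1&2&3&4&5&6\\ \hline
w_f&.967&.707&.259&.113&.054&.027\\
r_f&.968&.944&.648&.551&.514&.499
\end{array}
\]
\item[(ii)] On any $k$ free items, where $1\le k\le11$, there is a lottery of loss at most $1$ in which every outcome either makes all of them vacant or guarantees that two are activated.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X_f$ have budget $\pi$ and value $W$.
Choose $X_f$ with probability $\rs/\pi$, and otherwise make all $f$ items vacant.
This is a lottery of loss $f\lambda-\rs W/\pi$, so~\eqref{eq:average} gives
\[
e_1+(\pi/\rs-1)\,e_0\le f\pi\lambda/\rs-W .
\]
The number $w_f$ is the coefficient of $e_0$ rounded down, and $r_f$ is an upper bound on the right side.

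(ii) For $k\le2$, make the items vacant, at a loss of at most $2\lambda<1$.
For $k\ge3$, take an arrangement of the items that guarantees two activations and has value $W$ and total budget $M\ge k\rs$.
Use it with probability $k\rs/M$, with uniformly random roles, and otherwise make all items vacant.
This is a lottery of loss $k(\lambda-\rs W/M)$.

For $k=3$ we use $T$, and the loss is $3\lambda-\tau q=1$ by~\eqref{eq:first} and~\eqref{eq:second}.
The remaining cases are below.
The last row is $k(.4918-.5082\,W/M)$ rounded up.
\[
\begin{array}{c|cccccccc}
k&4&5&6&7&8&9&10&11\\ \hline
 &Q_4&Q_5&Q_5U&Q_5UU&R_4R_4&R_4R_5&R_5R_5&R_5R_6\\
W\ge&1.29&1.805&2.296&2.787&3.28&3.72&4.16&4.612\\
M\le&2.688&3.04&3.549&4.058&4.528&4.944&5.36&5.812\\
\text{loss}\le&.992&.951&.979&.9995&.990&.985&.974&.974
\end{array}
\]
\end{proof}

Three cases below the starred rows are missing from Table~\ref{tab:lotteries}: type $P$ with $j=1$, type $T$ with $j=1$, and type $R_4$ with $j=2$.
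We call them \emph{special}.

\begin{lemma}\label{lem:special}
The following lotteries exist in the special cases.
\begin{enumerate}
\item[(i)] For $P$ and $T$: a lottery with $s_1=.8$, $s_0=.2$ and loss at most $.4$, and a lottery with $s_2=0$, $s_0,s_1>0$ and loss at most~$s_0$.
\item[(ii)] In all three cases: a lottery with $s_1=.65$, $s_0=.35$ and loss at most $.465$.
\item[(iii)] In all three cases when $f\in\{1,2\}$, and for $R_4$ also when $f=0$: a lottery of loss at most $1$ on the cluster and $f$ chosen free items, in which every outcome either makes all $j+f$ chosen items vacant or guarantees that two of them are activated.
\end{enumerate}
\end{lemma}

\begin{proof}
For $P$, choose $A\sep U$ with probability $s$ and $V\sep A$ otherwise.
For $T$, choose $A\sep P$ with probability $s$ and $V\sep AA$ otherwise.
The chosen item has expected budget $s$.
An unchosen item has expected budget $1-s\lambda$ in the first case and $1-s(1-p)/2$ in the second.
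So both are lotteries for $s^\circ\le s\le.8$, where $s^\circ=(1-q)/(1-p)=.4610\ldots$
Their losses are $p-s\lambda$ and $q-sp$.

For $s=.8$ both losses are below $.35$, and for $s=.65$ both are below $.42$.
For $s=s^\circ$ we have $q-s^\circ p=1-s^\circ$ and $p-s^\circ\lambda<.51<1-s^\circ$.
This gives (i) and (ii) for $P$ and~$T$.

For (iii), make the free items vacant in the outcome of class~$0$, and arrange them as $X_f$ in the outcome of class~$1$.
When $f=1$, take $s=\rs$.
The losses are $p+\lambda^2<.978$ and $q+\lambda-\rs p<.997$.
When $f=2$, take $s=\sigma$, which respects the budgets of the free items by~\eqref{eq:first}.
The losses are $p+2\lambda-\sigma(\lambda+p)$ and $q+2\lambda-2\sigma p$, and both equal $1$ by~\eqref{eq:second}.

For $R_4$, call the chosen items of the cluster $a,a'$ and the free items $x,x'$.
The lotteries are listed below, with subscripts naming the items.
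The column ``free'' bounds the expected budget of a free item, and the other columns are as in Table~\ref{tab:lotteries}.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|l|c|c|c|c|}
\hline
 & probabilities and outcomes & in & out & free & loss\\
\hline
(ii) & $.65\ P\sep UU$;\quad $.16\ VV\sep P$;\quad $.19\ VV\sep AV$ &.565&.565& &.407\\
\hline
$f=0$ & $.56\ AA\sep UU$;\quad $.16\ VV\sep P$;\quad $.28\ VV\sep AV$ &.560&.564& &.973\\
\hline
$f=1$ & $.54\ T_{aa'x}\sep UU$;\quad $.05\ A_aA_{a'}V_x\sep UU$; &.558&.565&.508&.962\\
 & $.16\ V^3\sep P$;\quad $.25\ V^3\sep AV$ &&&&\\
\hline
$f=2$ & $.134\ T_{aa'x}U_{x'}\sep UU$;\quad $.134\ T_{aa'x'}U_{x}\sep UU$; &.565&.565&.507&.994\\
 & $.36\ P_{aa'}P_{xx'}\sep UU$;\quad $.16\ V^4\sep P$;\quad $.212\ V^4\sep AV$ &&&&\\
\hline
\end{tabular}
\end{center}
A cluster of type $T$ that contains $a$ and $a'$ guarantees that one of them is activated, so all these outcomes are refinements.
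\end{proof}

\begin{lemma}\label{lem:move}
If a position is valid for a round that is not settled, then there is a good move for any nonnegative prices.
\end{lemma}

\begin{proof}
Suppose that no move is good.
Then every move that decides an item or increases $g$ has positive cost, and every move that forces a silence or a collision costs more than~$1$.

Suppose that a cluster has at least $j$ tested items, where $j$ is the starred number for its type.
Apply the starred lottery to $j$ of them.
The outcomes of class~$2$ cost more than $1$ and the others cost more than~$0$.
The expected cost exceeds $s_2$, which contradicts Lemma~\ref{lem:clusters} and~\eqref{eq:average}.
So there is no such cluster.
It follows that every cluster can meet its demand with untested items, and $g$ is the number of fixed transmitters.

Call a move a \emph{witness} if it guarantees that one of the tested items it affects is activated.
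Every cluster with a tested item has a witness of cost at most~$\frac12$.
Indeed, choose one tested item.
Lemma~\ref{lem:clusters} or Lemma~\ref{lem:special}(i) gives a lottery of loss at most $s_1/2$, and its outcomes of class~$0$ have positive cost.
Also $e_0>0$ in Lemma~\ref{lem:free}(i).
Hence one tested free item has a witness of cost at most~$1$, and six tested free items have a witness of cost at most~$\frac12$.

A witness and a fixed transmitter force a collision, so $g=0$.
Two witnesses on disjoint sets also force a collision.
Therefore the tested items cannot meet two clusters, cannot include twelve free items, and cannot meet a cluster and include six free items.
Lemma~\ref{lem:free}(ii) and~\eqref{eq:average} exclude the case in which they are at most eleven free items.
We conclude that the tested items are $j\ge1$ items of one cluster and $f\le5$ free items.

Consider the moves on this cluster alone.
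Let $d_0$ be the least cost of making all its tested items vacant, and let $d_1$ be the least cost of a witness.
Then $d_0>0$ and $0<d_1\le\frac12$.
If $f=0$ then $d_0>1$, as that move forces a silence.
If $f\ge1$ then $d_0+e_0>1$ and $d_1+e_1>1$, so Lemma~\ref{lem:free}(i) gives
\begin{equation}\label{eq:nomove}
r_f>1-d_1+w_f(1-d_0).
\end{equation}

Suppose first that the case is not special.
Then it has an unstarred row in Table~\ref{tab:lotteries}.
Put $\mu=\min\{s_0,\frac34s_1\}>0$.
The loss is at most $s_2+\mu$, and outcomes of class~$2$ cost more than~$1$.
Hence $s_0d_0+s_1d_1\le\mu$, which implies $d_0+\frac43d_1\le1$.
This is a contradiction when $f=0$.
When $f\ge1$, inequality~\eqref{eq:nomove} gives
\[
r_f>1-d_1+\tfrac43w_fd_1\ge\min\bigl\{1,\tfrac12+\tfrac23w_f\bigr\},
\]
which is false for every $f\le5$.

Suppose now that the case is special.
For $P$ or $T$ with $f=0$, the second lottery of Lemma~\ref{lem:special}(i) gives $s_0d_0+s_1d_1\le s_0$, so $d_0<1$, a contradiction.
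In the other cases with $f\le2$, Lemma~\ref{lem:special}(iii) and~\eqref{eq:average} give a good move.
Finally, let $3\le f\le5$.
Lemma~\ref{lem:special}(ii) gives $.65d_1+.35d_0\le.465$, that is, $d_0\le\frac25+\frac{13}7(\frac12-d_1)$.
Since $w_f<\frac7{13}$, inequality~\eqref{eq:nomove} gives
\[
r_f>\tfrac12+\tfrac35w_f+\bigl(\tfrac12-d_1\bigr)\bigl(1-\tfrac{13}7w_f\bigr)\ge\tfrac12+\tfrac35w_f .
\]
For $f=3,4,5$ the right side exceeds $.655$, $.567$, $.532$, respectively, so this is false too.
\end{proof}

\paragraph{Constructing an execution.}
Let $\rs<\rho\le1$, and put
\[
\delta=\rho-\rs,\qquad B=\lceil10^6/\delta^3\rceil,\qquad \eta=\frac{54}{\delta^2B},\qquad \psi(z)=\eta\cdot\max\{z,0\}^2 .
\]
Let $H=NB$, and partition the items into $N$ \emph{blocks} of $B$ consecutive items.
The \emph{excess} $E_\beta$ of a block $\beta$ is the sum of the budgets of its items minus $\rs B$.
The price of each item of $\beta$ is $\psi'(E_\beta)$.
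A block is \emph{open} if it has an undecided item.
An open block is \emph{critical} if its excess is greater than $\delta B/2$ or it has at most twelve undecided items.

Critical blocks are handled by \emph{rounding}.
Let $Z$ be a union of clusters and free items, with budgets $(\pi_i)_{i\in Z}$.
Consider the vectors $\xi\in[0,1]^Z$ whose sum over each cluster in $Z$, and over the part of each block in $Z$, lies between the floor and the ceiling of the corresponding sum of budgets.
Every item is in one block and at most one cluster.
So the constraint matrix is a submatrix of the incidence matrix of a bipartite graph, and it is totally unimodular.
A polytope defined by such a matrix and integer bounds has integral vertices~\cite[Chapter~19]{Schrijver}.

This polytope contains $\pi$, so it contains a $0$--$1$ vector $\xi$ with $\sum y_i\xi_i\le\sum y_i\pi_i$.
Rounding $Z$ activates the items with $\xi_i=1$, with one packet each, and makes the others vacant.
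This is a refinement, because the total budget of each cluster is at least its demand.
It changes each excess by less than~$1$.

The construction starts with all items free.
For $r=1,\ldots,H$, it repeats the following steps until round $r$ is settled and no block is critical.
\begin{enumerate}
\item If there are critical blocks, round the set that consists of their free items and all the clusters that meet them.
\item Otherwise, make a good move for the current prices.
\end{enumerate}
Each step decides an item, raises $g$ from $0$ to~$1$, or settles the round.
So the process terminates, and it makes at most $3H$ moves.
We call the position reached after round $H$ \emph{final}.
Then we round all the remaining undecided items.

No excess ever reaches $\delta B/2+13$.
This is because a step adds at most $12$ to an excess, and an open block whose excess is above $\delta B/2$ is entirely decided by the next step, which adds less than~$1$.

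One rule remains to be added.
Moves are made only when every open block has more than twelve undecided items, so a block ceases to be open only in a rounding.
When this happens, we choose one of its items decided in that rounding as its \emph{filler}.
We make the filler activated, whatever the rounding says, and give it so many packets that the block receives exactly $\lfloor\rho B\rfloor$ packets.
This is possible, since the block has fewer than $\rs B+\delta B/2+14\le\lfloor\rho B\rfloor$ activated items.
The filler was undecided and demands are lower bounds, so the step is still a refinement.
This modification does not change the value, and we disregard it when computing excesses.

The outcome is an execution in which each block receives $\lfloor\rho B\rfloor$ packets.
Any $t$ consecutive rounds meet at most $t/B+2$ blocks.
So the execution is consistent with a $1$-activating adversary of type $(\rho,2B)$.

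\begin{lemma}\label{lem:potential}
Let $W_0$ and $W_1$ be the values of the initial and the final position.
At least $W_0-W_1-\delta H/40$ of the first $H$ rounds are void.
\end{lemma}

\begin{proof}
Let $K$ count the good moves of kind~(a) made so far.
Each of them makes a different round void.
We follow the quantity
\[
\Phi=K+(\text{value of the position})-\sum_\beta\psi(E_\beta)
\]
up to the final position, using the inequality $\psi(z+\Delta)\le\psi(z)+\psi'(z)\Delta+\eta\Delta^2$.

A move changes the excesses by at most $12$ in total absolute value.
The decrease of the value and the linear terms add up to the cost of the move, which is at most the increase of~$K$.
So a move decreases $\Phi$ by at most $144\eta$, and all moves together decrease it by at most $432\eta H$.

A rounding of $z$ items decreases the value by at most~$z$.
Its linear terms have a nonpositive sum, so it increases $\sum\psi(E_\beta)$ by at most $\eta z$.
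These increases total at most $\eta H$.
Clusters have at most six items, so $z$ is at most six times the number of undecided items in the critical blocks.
Each block is critical in at most one rounding.
If $h$ blocks are critical because of their excess, then all roundings decrease the value by at most $6Bh+72N$.

Each of these $h$ blocks ends with an excess above $\delta B/2-1\ge\delta B/3$, and $\psi(\delta B/3)=6B$.
Comparing the first and the last value of $\Phi$, we obtain
\[
K+W_1-6Bh\ge W_0-433\eta H-6Bh-72N .
\]
Finally, $433\eta+72/B<0.024\,\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rs<\rho\le1$, $\delta=\rho-\rs$ and $b\ge2\lceil10^6/\delta^3\rceil$.
Consider a deterministic algorithm for ad hoc channels with collision detection that has property~(O), as all algorithms in the model of~\cite{AC} do.
For infinitely many $H$, a $1$-activating adversary of type $(\rho,b)$ can make at least $\delta H/3$ packets pending after round~$H$.
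In particular, the algorithm is not stable and its packet latency is unbounded.
\end{theorem}

\begin{proof}
Take the execution constructed above.
Let $u$ be the number of undecided items in the final position, and let $D$ be the number of packets pending after round~$H$.

Every undecided item has budget above~$\frac12$, so the last rounding activates at least $u/2-N$ of them.
None of them is heard by round~$H$.
Thus
\begin{equation}\label{eq:unheard}
D\ge u/2-N .
\end{equation}
By Table~\ref{tab:types}, we have $W_0=\lambda H$ and $W_1\le u/2$.
Lemma~\ref{lem:potential} shows that at most $\rs H+u/2+\delta H/40$ packets are heard, while at least $\rho H-N$ are injected.
Thus
\[
D\ge\delta H-\delta H/40-u/2-N .
\]
Adding the two inequalities gives $2D\ge\frac{39}{40}\delta H-2N\ge\frac23\delta H$.
\end{proof}

\paragraph{Queue-aware algorithms.}
Property~(O) allowed the adversary to choose the loads of fillers late.
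Without it, we fix the extra packets in advance and let the values count successful transmissions as well as void rounds.

\begin{theorem}\label{thm:aware}
Let $\frac47<\rho\le1$, $\delta=\rho-\frac47$ and $b\ge2\lceil10^6/\delta^3\rceil$.
No deterministic algorithm for ad hoc channels with collision detection, even a queue-aware one, is stable against a $1$-activating adversary of type $(\rho,b)$.
\end{theorem}

\begin{proof}
Let completions give exactly one packet to each newly activated item.
The tested items are then well defined without~(O).
Free items now have budget~$\frac47$.
There are only two types of clusters, both of demand~$1$: type $P$ has size $2$ and budget~$\frac34$, and type $R$ has size $3$ and budget~$\frac23$.
The value of a position is its number of non-vacant items, so the loss of a lottery is the expected number of items it makes vacant.

Lemma~\ref{lem:clusters} holds for the following table, which has no special cases.
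\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|l|l|c|c|c|c|}
\hline
\text{type}&j&\text{probabilities and outcomes}&\text{in}&\text{out}&\text{loss}&\text{limit}\\ \hline
P&1&\frac34\ A\sep U;\quad \frac14\ V\sep A&\frac34&\frac{19}{28}&\frac14&\frac14\\
 &2^*&\frac12\ AA;\quad \frac12\ AV&\frac34&&\frac12&\frac12\\ \hline
R&1&\frac23\ A\sep UU;\quad \frac13\ V\sep P&\frac23&\frac{53}{84}&\frac13&\frac13\\
 &2&\frac13\ AA\sep U;\quad \frac49\ P\sep U;\quad \frac29\ VV\sep A&\frac23&\frac23&\frac49&\frac59\\
 &3^*&\frac23\ AP;\quad \frac13\ AVV&\frac23&&\frac23&\frac23\\ \hline
\end{array}
\]
For Lemma~\ref{lem:free}(i), use $A$, $P$, $R$ with probabilities $\frac47$, $\frac{16}{21}$, $\frac67$.
This gives
\[
(w_1,r_1)=(\tfrac34,\tfrac34),\qquad (w_2,r_2)=(\tfrac5{16},\tfrac58),\qquad (w_3,r_3)=(\tfrac16,\tfrac12).
\]
Lemma~\ref{lem:free}(ii) holds for $k\le5$.
A single item is made vacant, at a loss of~$1$.
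For $k=2,3,4,5$, use $AA$, $AP$, $PP$, $PR$ with probabilities $\frac47$, $\frac{24}{35}$, $\frac{16}{21}$, $\frac{40}{49}$.
The losses are $\frac67$, $\frac{33}{35}$, $\frac{20}{21}$, $\frac{45}{49}$.

In the proof of Lemma~\ref{lem:move}, three free items now give a witness of cost at most~$\frac12$.
So only $k\le5$ and $f\le2$ need to be considered.
Since $r_f\le\min\{1,\frac12+\frac23w_f\}$ for $f\le2$, that proof applies.

Run the construction with $\frac47$ in place of $\rs$ and without fillers.
Instead, let the first item of each block be activated from the start, with $1+\lfloor\delta B/4\rfloor$ packets.
A block receives at most $\frac47B+\delta B/2+13+\delta B/4\le\rho B$ packets, so the execution is consistent with type $(\rho,2B)$.
The initial excesses are~$\frac37$.
This adds at most $\eta N<0.001\,\delta H$ to the error in the proof of Lemma~\ref{lem:potential}, so the lemma still holds.

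Let the final position have $d$ vacant and $u$ undecided items.
At least $d-\delta H/40$ rounds are void, and at least $H-d-u+\delta H/4-N$ packets are injected.
Hence $D\ge\frac9{40}\delta H-u-N$.
Adding twice the inequality~\eqref{eq:unheard} gives $3D\ge\frac9{40}\delta H-3N\ge\delta H/5$, which is unbounded.
\end{proof}

\section{An adaptive full-sensing broadcast}
\label{sec:upper}

We now present an algorithm, called \textsc{Batched-Triples}, that matches Theorem~\ref{thm:lower}.
Its execution consists of \emph{phases}.
Phase~$0$ is the first round, in which nobody transmits.
Each later phase processes the rounds of the preceding phase as its items, and empties all the stations activated in them.

To \emph{test} a set of items means that the stations activated in these rounds transmit one packet each.
A tested set has at most three items.
A message carries the index of its sender in this set and an ``over'' bit, which marks the sender's last packet.
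A station that is heard keeps the channel until its queue is empty, and the schedule of tests is suspended meanwhile.
The schedule depends only on the feedback, so all stations can follow it.

To \emph{serve} items known to be activated means to test them one at a time.
This produces no void rounds.

An \emph{$h$-group}, for $h\in\{1,2,3\}$, is a set of $h$ items that have not been heard and of which at most one is vacant.
If one item of a group turns out to be vacant, then the others can be served.
If it turns out to be activated, then the others, if any, form an $(h-1)$-group.

To \emph{finish} a group of at most two items means to test it and, after a collision, to serve both items.
This disposes of the group with at most one void round.
For a $2$-group, a void round occurs only when both items are activated.
Operations on the empty set do nothing.

\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Algorithm} \textsc{Batched-Triples}
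\medskip\hrule\medskip
\noindent Let $m=\lceil\sqrt n\,\rceil$. The pool is empty and all $n$ items are unused.

\smallskip
\noindent\texttt{while} at least $3m$ items are unused \texttt{do}
\begin{enumerate}
\item If the pool has fewer than $m$ groups of each size, add the first $m$ unused items to it as $1$-groups.
\item Take the least $h$ such that the pool has at least $m$ groups of size $h$, and remove $m$ of them.
Assign the first $2m$ unused items to these groups as \emph{helpers}, two to each group.
\item For each removed group $G$, with first item $a$ and helpers $x,x'$, test $\{a,x,x'\}$.
\begin{itemize}
\item If there is silence or a helper is heard, serve $G\setminus\{a\}$.
\item If $a$ is heard, finish $G\setminus\{a\}$.
\item If there is a collision, mark $G$.
\end{itemize}
\item Call the batch \emph{light} if at most $\theta_hm$ groups are marked, and \emph{heavy} otherwise.
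\item If the batch is light and $h=1$, add $\{a,x,x'\}$ to the pool for each marked group.
Otherwise, test $\{a\}$ for each marked group $G$.
\begin{itemize}
\item If there is silence, serve $x$, $x'$ and $G\setminus\{a\}$.
\item If $a$ is heard, add $G\setminus\{a\}$ to the pool.
Then add $\{x,x'\}$ to the pool if the batch is light, and finish $\{x,x'\}$ if it is heavy.
\end{itemize}
\end{enumerate}
\noindent Test, one at a time, all the items that are unused or in the pool.
\medskip\hrule
\caption{A phase that processes $n$ items.
Steps 2--5 form a \emph{batch}.
The thresholds are $\theta_1=\tau$ and $\theta_2=\theta_3=\sigma$.
Groups are taken in the order of their first items.}
\label{fig:algorithm}
\end{figure}

A phase maintains a \emph{pool} of disjoint groups, as specified in Figure~\ref{fig:algorithm}.
It tests one item of a group together with two new items, and does so for many groups before it resolves any collision.
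If collisions are few, then many items have been disposed of cheaply.
If they are many, then the injection rate limits how many of them involve both new items, and this makes them cheap to resolve.

Every set added to the pool is a group, because a collision of $\{a,x,x'\}$ shows that at most one of these items is vacant.
An item is discarded only when it is known to be vacant or its station has been emptied.
So a phase does empty all the stations it processes.

\begin{lemma}\label{lem:pool}
At the end of the loop in Figure~\ref{fig:algorithm}, the pool contains fewer than $9m$ items.
\end{lemma}

\begin{proof}
Give the weights $10$, $15$, $18$ to groups of sizes $1$, $2$, $3$.
A heavy batch only shrinks or removes groups.
For $h=1,2,3$, a light batch removes weight $10m$, $15m$, $18m$ and adds at most $18\tau m$, $25\sigma m$, $30\sigma m$, respectively.
So no batch increases the weight of the pool.
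Step~1 adds $10m$, and only when the weight is below $43m$.
The weight therefore stays below $53m$, and it is at least six times the number of items in the pool.
\end{proof}

\begin{lemma}\label{lem:phase}
Against a $1$-activating adversary of type $(\rho,b)$ with $\rho\le\rs$, a phase that processes $n$ items has at most $v(n)=\lambda n+(b+24)\sqrt n$ void rounds.
\end{lemma}

\begin{proof}
Give credit $\lambda$ to each unused item and credit $\varphi_h$ to each $h$-group in the pool, where
\[
\varphi_0=0,\qquad\varphi_1=\lambda,\qquad\varphi_2=p,\qquad\varphi_3=q .
\]
The total credit is $\lambda n$ initially, and Step~1 preserves it.
A batch takes away credit $m(\varphi_h+2\lambda)$ in Step~2.
Define its \emph{expense} as its number of void rounds plus the credit of the groups that it adds to the pool.
We claim that the expense is at most $m(\varphi_h+2\lambda)+b$.

Put $z_1=q$, $z_2=\lambda+p$ and $z_3=2p$.
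By~\eqref{eq:first} and~\eqref{eq:second},
\begin{equation}\label{eq:balance}
\theta_h(z_h+1-\varphi_{h-1})=2\rs\qquad\text{and}\qquad 1+\theta_hz_h=\varphi_h+2\lambda .
\end{equation}
Step~3 produces at most one void round per group.
Let $c$ be the number of marked groups.

Suppose that the batch is light.
If $h=1$, then each marked group contributes $z_1$ in Step~5.
If $h\ge2$, then it contributes either one void round or the credit $\varphi_{h-1}+p=z_h$, and $z_h>1$.
The expense is at most $m+cz_h\le m(1+\theta_hz_h)$, and the claim follows from~\eqref{eq:balance}.

Suppose that the batch is heavy.
A marked group produces at most one void round in Step~5, and only when both its helpers are activated.
The helpers are $2m$ consecutive rounds, so at most $2\rs m+b$ of them are activated.
Every marked group has an activated helper.
So Step~5 has at most $2\rs m+b-c$ void rounds, and it adds credit at most $c\varphi_{h-1}$.
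Since $c>\theta_hm$ and $\varphi_{h-1}<1$, the expense is at most
\[
m+2\rs m+b-\theta_hm(1-\varphi_{h-1})=m(1+\theta_hz_h)+b=m(\varphi_h+2\lambda)+b .
\]
This proves the claim.

There are at most $n/(2m)\le\sqrt n$ batches, so the loop has at most $\lambda n+b\sqrt n$ void rounds.
By Lemma~\ref{lem:pool}, fewer than $12m\le24\sqrt n$ items are tested after the loop.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho<\rs$.
On an ad hoc channel with collision detection, against a $1$-activating adversary of type $(\rho,b)$, algorithm \textsc{Batched-Triples} is stable and has packet latency at most
\[
6\left(\frac{b+24}{\rs-\rho}\right)^2+6b .
\]
\end{theorem}

\begin{proof}
Every phase ends, because it has finitely many void rounds, every other round carries a packet, and $\rho<1$.
Let $L_k$ be the length of phase $k$, and put $M=\bigl((b+24)/(\rs-\rho)\bigr)^2$.
The function $v(n)+\rho n$ is increasing, and it is at most $n$ for $n\ge M$.

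Fix $k\ge1$, and let $i<k$ be the last index with $L_i<M$.
It exists because $L_0=1$.
The packets heard in phases $i+1,\ldots,k$ were injected in phases $i,\ldots,k$.
By Lemma~\ref{lem:phase},
\[
\sum_{j=i+1}^kL_j\le\sum_{j=i}^{k-1}\bigl(v(L_j)+\rho L_j\bigr)+\rho L_k+b\le M+\sum_{j=i+1}^{k-1}L_j+\rho L_k+b .
\]
Hence $L_k\le(M+b)/(1-\rho)\le3(M+b)$.
A packet injected in a phase is heard by the end of the next phase, which gives the bound.
\end{proof}

\section{Conclusion}

In the model of~\cite{AC} with collision detection, the supremum of the injection rates that deterministic algorithms can handle for every burstiness of a $1$-activating adversary is $\rs=0.50825\ldots$
The threshold is the same for stability and for bounded packet latency.
Tests of at most three activation rounds, with three control bits per message, suffice for all rates below it.

We have not decided whether the rate $\rs$ itself can be handled.
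We also do not know the threshold for a fixed burstiness, or how large the burstiness must be for the conclusion of Theorem~\ref{thm:lower} to hold.
For queue-aware algorithms, we have shown only that the threshold lies between $\rs$ and~$\frac47$.
Our algorithm is both adaptive and full sensing, and it remains to be seen whether a rate above $\frac12$ can be handled without one of these properties.

\begin{thebibliography}{99}\small

\bibitem{ACK} B.~A. Aldawsari, B.~S. Chlebus, and D.~R. Kowalski.
Broadcasting on adversarial multiple access channels.
arXiv:2112.14655. Preliminary version in \emph{Proc.\ IEEE NCA}, 2019.

\bibitem{AC} L.~Anantharamu and B.~S. Chlebus.
Broadcasting in ad hoc multiple access channels.
\emph{Theoretical Computer Science}, 584, 2015. arXiv:1306.6109.

\bibitem{ACKR} L.~Anantharamu, B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Packet latency of deterministic broadcasting in adversarial multiple access channels.
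\emph{Journal of Computer and System Sciences}, 99:27--52, 2019.

\bibitem{Andrews} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg.
Universal-stability results and performance bounds for greedy contention-resolution protocols.
\emph{Journal of the ACM}, 48(1), 2001.

\bibitem{Survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young.
A survey on adversarial contention resolution.
arXiv:2403.03876, 2024.

\bibitem{Bender} M.~A. Bender, M.~Farach-Colton, S.~He, B.~C. Kuszmaul, and C.~E. Leiserson.
Adversarial contention resolution for simple channels.
In \emph{Proc.\ ACM SPAA}, 2005.

\bibitem{Blackwell} D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem{Borodin} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1), 2001.

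\bibitem{CKR09} B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2), 2009.

\bibitem{CKR12} B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Adversarial queuing on the multiple access channel.
\emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{Gallager} R.~G. Gallager.
A perspective on multiaccess channels.
\emph{IEEE Transactions on Information Theory}, 31(2), 1985.

\bibitem{GW} A.~G. Greenberg and S.~Winograd.
A lower bound on the time needed in the worst case to resolve conflicts deterministically in multiple access channels.
\emph{Journal of the ACM}, 32(3), 1985.

\bibitem{HHW} M.~C. Hu, F.~K. Hwang, and J.~K. Wang.
A boundary problem for group testing.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 2(2), 1981.

\bibitem{Molle} M.~L. Molle.
On the capacity of infinite population multiple access protocols.
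\emph{IEEE Transactions on Information Theory}, 28(3), 1982.

\bibitem{Schrijver} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Wolf} J.~K. Wolf.
Born again group testing: Multiaccess communications.
\emph{IEEE Transactions on Information Theory}, 31(2), 1985.

\end{thebibliography}

\end{document}
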